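# Finite State Machines and Recurrent Neural Networks of Fixed Size – Stable Simulation in Real Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the number of state neurons a sigmoid recurrent neural network needs in order to mimic a finite state machine $\mathcal M$ is bounded independently of the number of states of $\mathcal M$. In the architecture of Tiňo, Horne, Giles and Collingwood, $O(\log|X|)$ state neurons suffice for every machine with input alphabet $X$. The network reads one symbol per step, answers at once, and remains correct forever under sufficiently small persistent noise. If a fixed output delay is permitted, the nonrecurrent layers can be dropped: every machine with $n$ input bits and $n$ output bits per step is mimicked by $O(n)$ neurons in all. Thus no arrangement of loops and cycles in the state transition diagram forces the dimension of the network to grow. The construction answers many table queries together, by sorting them in the digits of a single activation. We also prove that, in general, the admissible noise of a network of fixed size must be exponentially small in the number of states.

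## 1 Introduction

How many neurons does a recurrent neural network (RNN) need in order to behave as a given finite state machine (FSM)? For $m$ states and a fixed alphabet, the known general constructions use a power of $m$. For threshold neurons, Alon *et al.* [2] placed the worst case between the orders $(m\log m)^{1/3}$ and $m^{3/4}$. Order $\sqrt m$ is enough if a constant number of steps may be spent on each symbol [5], [6]. For sigmoid neurons there are stable encodings with $O(m)$ state neurons [14], [3], and the threshold constructions can be carried over [18].

Tiňo, Horne, Giles and Collingwood [19] approached this question of *neural complexity* (see also [17]) through dynamics. In their trained networks, loops and cycles of the FSM appeared as attractive fixed points and periodic orbits. They proposed that the required number of state neurons is governed by four features of the machine: the size of its input alphabet, its loops, its cycles, and the way these meet. They suggested looking for lower bounds in the attractors that the state space has to accommodate.

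We show that only the first of these features can make the number of state neurons unbounded. In the model of [19], every FSM with input alphabet $X$ is mimicked by a network with $O(\log|X|)$ state neurons, with no delay and in the presence of noise (section 7, Theorem 2). For binary inputs this is an absolute constant. That network has a large nonrecurrent output layer, whose only role is to remove a delay. If the output stream may lag behind the input stream by a fixed number of steps, then a constant number of neurons *in total* suffices for all binary machines (Theorem 1).

The difficulty lies in having both real time and stability. Networks of fixed size can simulate Turing machines [16], [8] and approximate continuous functions [1], but they use exact arithmetic and as much time as they need. A network that keeps a transition table in the digits of a weight and scans it for each symbol falls behind its input. A single neuron can record the whole input history at full speed, but noise destroys the old digits, and for a general FSM the first symbol matters forever. Noise restricts networks to finite state behaviour [4], [13]. Our results show that a network of fixed size already attains all such behaviour.

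The main step (section 6) is to apply an arbitrary function to consecutive segments of a stream at a cost per symbol that depends neither on the function nor on the segment length. Several ingredients have precedents. Evaluating one function on many arguments can be much cheaper than evaluating it separately on each [20], [15]. Arithmetic on long integers can be used to sort [9]. Replacing pieces of the input by the state maps they induce is the basis of parallel simulation of automata [12], and linear and product gates can be approximated by sigmoids [10]. To our knowledge, no bound independent of $m$ was previously known for stable simulation at one symbol per step.

Our constants are large, the delay in Theorem 1 is exponential in $m^2$, and the weights and the noise level depend on the machine. Section 8 shows that a growing delay in Theorem 1, and an exponentially small noise level in both theorems, cannot be avoided. Sections 2 and 3 fix the definitions. Section 4 introduces a small programming language, and section 5 translates it into networks.

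## 2 State Machines

A FSM is a 6-tuple $\mathcal M=(X,Y,Q,\delta,\lambda,q_0)$ with finite sets $X,Y,Q$ of inputs, outputs and states, a next-state function $\delta:Q\times X\to Q$, an output function $\lambda:Q\times X\to Y$ and an initial state $q_0$. We take $Q=\{0,\dots,m-1\}$ and $q_0=0$, and assume $m\ge2$, $|X|\ge2$. On an input stream $x_0x_1\dots$ the machine produces

$$q_{t+1}=\delta(q_t,x_t),\qquad y_t=\lambda(q_t,x_t).$$

For a word $w$, we write $\delta(q,w)$ for the state reached from $q$ and $\lambda^+(q,w)$ for the output word. States $q,q'$ are *equivalent* if $\lambda^+(q,w)=\lambda^+(q',w)$ for all $w$. The machine is *reduced* if distinct states are never equivalent.

**Observation 1:** *For every FSM $\mathcal M$ there is a FSM $\mathcal M'$ with the same inputs and with outputs $\{0,1\}$, such that words leading to equivalent states of $\mathcal M'$ lead to the same state of $\mathcal M$.*

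*Proof:* Fix distinct $\mathsf a,\mathsf b\in X$. The language $\{u\,\mathsf a\,\mathsf b^{\delta(q_0,u)}\mid u\in X^*\}$ is regular. Let $\mathcal M'$ output 1 when the word read so far belongs to it. The last occurrence of $\mathsf a$ determines the factorization, so $u\mathsf a\mathsf b^r$ is in the language exactly when $\delta(q_0,u)=r$. The responses to the continuations $\mathsf a\mathsf b^r$ therefore determine $\delta(q_0,u)$. □

## 3 Recurrent Neural Network

Let $g(u)=1/(1+e^{-u})$, applied to vectors componentwise. Norms are maximum norms and logarithms are binary. A network with $L$ state neurons and $K$ hidden nonrecurrent neurons has an initial state $S^0\in(0,1)^L$ and evolves by

$$S^{(t+1)}=\tau_{x_t}(S^{(t)}),\qquad \tau_x(S)=g(W_xS+\mathbf b_x), \tag{1}$$

$$O^{(t)}=g\big(V\,g(W'_{x_t}S^{(t)}+\mathbf b'_{x_t})\big), \tag{2}$$

where $W'_x$ has $K$ rows. There is one output neuron for each output symbol, and a symbol is coded by the corresponding unit vector.

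We also use *first-order networks*. Their inputs are vectors $x\in\{0,1\}^n$, the matrix $W_x$ does not depend on $x$, and $\mathbf b_x$ is affine in $x$. They have no layers (2). Instead, $O^{(t)}$ consists of $n$ designated components of $S^{(t)}$, and a symbol $y\in\{0,1\}^n$ is its own code.

An *$\varepsilon$-orbit* on the input $x_0x_1\dots$ is any sequence satisfying

$$\|S^{(0)}-S^0\|\le\varepsilon,\qquad \|S^{(t+1)}-\tau_{x_t}(S^{(t)})\|\le\varepsilon .$$

Fix a tolerance $\Delta\in(0,\frac12)$. The network *mimics $\mathcal M$ $\varepsilon$-stably with delay $D$* if, for every input stream, every $\varepsilon$-orbit and every $t\ge0$, the output $O^{(t+D)}$ is at distance less than $\Delta$ from the code of $y_t$. We say *stably* if this holds for some $\varepsilon>0$. Whatever the delay, one symbol is read and one is produced in each step. Stable mimicking with delay 0 implies exact mimicking in the sense of [19].

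The model of [19] is (1), (2) without biases. Biases can be supplied by one more state neuron whose incoming weights are zero, so that its activation stays within $\varepsilon$ of $\frac12$. This costs a reduction of $\varepsilon$ and an arbitrarily small increase of $\Delta$. Our constructions work for every $\Delta$, so we use biases freely.

## 4 Register Programs

Put $\theta(u)=1$ for $u>-\frac12$ and $\theta(u)=0$ otherwise. On integers, $\theta$ tests whether $u\ge0$, and it is constant near each integer.

A *system* is a finite collection of programs working in lockstep on a stream of inputs from $\{0,1\}^n$. Each program has finitely many instructions, one of them initial, and one or more real registers with given initial values. In each step every program executes one instruction.

- A *term* is an expression $\theta(\ell)$ or $\ell_1\ell_2\,2^{\ell_3}$. Here $\ell,\ell_1,\ell_2,\ell_3$ are affine functions, with arbitrary real coefficients, of the registers of the system and the current input.
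- An *instruction* assigns to each register of its program a linear combination of at most three terms, and chooses between two successor instructions by a test $\theta(\ell)$. All expressions are evaluated on the old values. Registers that are not mentioned keep their values.
- The *output* of the system is an affine function of the registers.
- The *size* of a program is its number of instructions times its number of registers. The size of a system is the sum of these.

A *configuration* consists of the register values and the current instructions. We call a system *self-correcting* if the following hold.

- **(S1)** Only finitely many configurations are reachable.
- **(S2)** In every reachable configuration and for every input, all arguments of $\theta$ in the instructions being executed are integers.
- **(S3)** There is $T\geq 1$ such that, for every reachable configuration and every input word of length $T$, a sufficiently small change of the register values has no effect on the configuration reached at the end of the word.

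By (S2) and continuity, a sufficiently small change of the registers alters no value of $\theta$ during a bounded number of steps. In particular it does not alter the sequence of instructions. To check (S3) it is therefore enough to see that all perturbed values are overwritten by unperturbed ones within a bounded time.

We write "repeat $h$ times $\{\dots\}$" for a loop with its own counter $c$, initially 0. The last instruction of the body also performs $c\leftarrow c+1-h\,\theta(c-h+1)$, and leaves the loop when $\theta(c-h+1)=1$. No two of our loops end with the same instruction. Hence loops cost no extra steps, and the size of a program does not depend on its loop bounds.

## 5 RNN as a Register Program

Give each instruction $\iota$ a *flag* $f_\iota$, equal to 1 if $\iota$ is current and 0 otherwise. A configuration is then a real vector $z$ of register values and flags. Let $z_t$ be the configuration after $x_0\dots x_{t-1}$ has been read.

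**Lemma 1:** *Consider a self-correcting system of size $s$, and let $\gamma>0$. There are a first-order network with $O(s)$ neurons, an affine map $\pi$ and $\varepsilon>0$ such that, on every input stream, every $\varepsilon$-orbit satisfies*

$$\|\pi(S^{(t)})-z_t\|\le\gamma\quad\text{for all }t\ge0 .$$

*The constant in $O(s)$ is absolute. Moreover, on every input $uxxx\dots$ the noise-free orbit converges to an attractive periodic orbit of $\tau_x$.*

*Proof:* Let $Z$ be the finite set of reachable configurations.

*One formula for a step.* Choose $H$ so that $|\ell|\le H-2$ on $Z\times\{0,1\}^n$ for every argument $\ell$ of $\theta$ in the system. In instruction $\iota$, replace

$$\ell_1\ell_22^{\ell_3}\ \text{ by }\ f_\iota\ell_1\ell_22^{\ell_3},\qquad\qquad \theta(\ell)\ \text{ by }\ \theta\big(\ell-H(1-f_\iota)\big). \tag{3}$$

The new value of a register is the sum of the resulting expressions over the instructions of its program. If the test of $\iota$ is $\theta(\ell)$, let $\iota$ contribute $\theta(\ell-H(1-f_\iota))$ and $\theta(-1-\ell-H(1-f_\iota))$ to the new flags of its two successors. This defines maps $F_x$ with $z_{t+1}=F_{x_t}(z_t)$. The vector $F_x(z)$ is a linear combination, with constant vector coefficients, of $O(s)$ functions of the two kinds in (3). We write $F_w$ for the composition along a word $w$.

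On $Z$, every argument of $\theta$ in $F_x$ is an integer or is less than $-1$. Decrease $\gamma$ so that these arguments stay at distance at least $\frac14$ from $-\frac12$ on the closed $\gamma$-neighborhood $\hat Z$ of $Z$. The maps $F_x$ are smooth there. The new flags are sums of values of $\theta$, so after one step they are exact even if the old flags were perturbed. From then on (S3) applies. After increasing $T$ by one, $F_w$ is therefore constant near each point of $Z$ whenever $|w|=T$.

*Errors do not accumulate.* There are finitely many $z\in Z$ and words $w$ of length $T$. Hence there is $0<\beta\le\gamma/2$ such that, whenever $\|z'-z\|\le\beta$, the $F$-orbits of $z'$ and $z$ along $w$ stay within $\gamma/2$ of each other and end at the same point.

By uniform continuity on $\hat Z$, there is $0<\eta\le\beta$ with the following property. Suppose a sequence starts at such a point $z'$ and, as long as it is in $\hat Z$, follows $F$ with an error of at most $\eta$ per step. Then it stays within $\beta$ of the $F$-orbit of $z'$ for $T$ steps.

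Such a sequence stays within $\gamma$ of the orbit of $z$, so it does not leave $\hat Z$. After $T$ steps it is again within $\beta$ of the true configuration. By induction it stays within $\gamma$ of the true configuration forever.

*Replacing terms by sigmoids.* As $\mu\to\infty$,

$$g\big(\mu(u+\tfrac12)\big)\to\theta(u),\qquad \mu\,(e^{u/\mu}-1)\to u,\qquad e^{\mu}g(u-\mu)\to e^u. \tag{4}$$

The first limit is uniform for $|u+\frac12|\ge\frac14$ and the others are uniform on compact sets, in each case together with first derivatives. Apply the second limit to each of $f_\iota,\ell_1,\ell_2$ and expand the product. This approximates $f_\iota\ell_1\ell_22^{\ell_3}$ by a linear combination of eight exponentials of affine functions. With that approximation fixed, the third limit replaces each exponential by one sigmoid. The first limit replaces each $\theta$ by one sigmoid.

We obtain a vector $\sigma_x(z)$ of $O(s)$ sigmoids of affine functions of $(z,x)$, and a matrix $\Gamma$, such that $G_x=\Gamma\sigma_x$ is within $\eta/2$ of $F_x$ on $\hat Z$. With the same number of sigmoids, $G_x$ can be made as close to $F_x$ as we wish, together with first derivatives.

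*The network.* Append to $\sigma_x$ a component, labeled $*$, equal to $g(0)=\frac12$, and append a zero column to $\Gamma$. Let $S^0_*=\frac34$ and let the other components of $S^0$ be $\frac12$. Define

$$\pi(S)=\Gamma S+(4S_*-2)(z_0-\Gamma S^0),\qquad \tau_x=\sigma_x\circ\pi .$$

This is a first-order network, with $\pi(S^0)=z_0$ and $\pi\circ\tau_x=G_x\circ\pi$. Choose $\varepsilon$ so that a change of at most $\varepsilon$ in $S$ changes $\pi(S)$ by at most $\eta/2$. The image under $\pi$ of an $\varepsilon$-orbit starts within $\beta$ of $z_0$ and, while in $\hat Z$, follows $F$ with error at most $\eta$. This proves the first claim.

For $|w|=T$ and $z\in Z$, the map $G_w$ sends the $\beta$-ball about $z$ into the $\beta$-ball about $F_w(z)$. The derivative of $F_w$ vanishes on the first ball, so we may arrange that the derivative of $G_w$ has norm at most $\frac12$ there. Under a constant input $x$ the true configuration is eventually periodic. The decoded orbit therefore enters a ball which some power of $G_x$ contracts into itself. Since $\tau_x^{t+1}=\sigma_x\circ G_x^t\circ\pi$, the second claim follows. □

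The number of neurons in Lemma 1 depends only on the size of the system. The coefficients and the lengths of the stored numbers affect only the weights and the noise level.

## 6 FSM as a Register Program

We refer to the $n$ components of a stream over $\{0,1\}^n$ as *wires*.

### 6.1 Functions of segments

**Lemma 2:** *Let $n,j\ge1$ and $t_0\ge0$, and let $\varphi$ be any map from the set of words of length $j$ over $\{0,1\}^n$ to itself. Put $k=42\,nj\,2^{nj}$. There is a self-correcting system of size $O(n)$ with the following behaviour. If the input from time $t_0$ on is $w_0w_1\dots$, with all $|w_i|=j$, then the output is zero before time $t_0+2k$ and is $\varphi(w_0)\varphi(w_1)\dots$ from that time on.*

*The constant in $O(n)$ is absolute. Each program of the system reads only the input and its own registers, and resets all its registers to constants at bounded intervals.*

*Proof:* Put $J=nj$, $N=2^J$ and $R=42n$, so that $k=RNj$. Read a symbol as an $n$-bit integer and a *segment* $w_i$ as a $J$-bit integer, with earlier wires and earlier symbols more significant. Then $\varphi$ maps $\{0,\dots,N-1\}$ to itself. Its table is stored in the single constant

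$$P_0=\sum_{a=0}^{N-1}2^{\,2Na+N+\varphi(a)} .$$

We first describe a program that processes a batch of $k$ symbols in $3k$ steps. It has $R$ *lanes* $\rho=0,\dots,R-1$, each of which handles $N$ consecutive segments. Every lane has its own registers $A,B,P,d,e,p,r,u,v$. Assignments to these are made in all lanes at once, and we omit the lane index where possible. The registers $b,i,E_1,\dots,E_n,o_1,\dots,o_n$ and the loop counters are shared. Initially $P=P_0$ in every lane, $e=1$ in lane 0, $i=N-1$, and everything else is 0.

Below, semicolons separate instructions and commas separate simultaneous assignments. Let $\psi$ be increasing and integer-valued on the nonnegative integers, and let $U$ be an integer with $\psi(0)\le U<\psi(2^h)$. The binary search $\mathrm{FIND}(\psi,U,h)$ is

$$p\leftarrow0,\ b\leftarrow2^{h-1};\quad \text{repeat $h$ times }\{\,u\leftarrow\psi(p+b);\ \ d\leftarrow\theta(U-u);\ \ p\leftarrow p+db,\ b\leftarrow b/2\,\}.$$

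It takes $3h+1$ steps and leaves in $p$ the largest integer with $\psi(p)\le U$. The program has seven stages.

1. *Load.* With $x$ the current input and $c$ the loop counter, repeat $k$ times

$$\{\,A\leftarrow A+e\big((2^n-1)A+x\big),\quad e\leftarrow\theta(c+1-\rho Nj)-\theta\big(c+1-(\rho+1)Nj\big)\,\}.$$

2. *Insert.* Repeat $N$ times

$$\{\,\mathrm{FIND}(p\mapsto p2^{Ji},A,J);\quad A\leftarrow A-p2^{Ji},\ \ P\leftarrow P+2^{2Np+i},\ \ i\leftarrow i-1\,\}.$$

3. *Look up.* Repeat $2N$ times

$$\begin{aligned}\{\,&\mathrm{FIND}(p\mapsto2^p,P,2J+1);\quad P\leftarrow P-2^p,\ \ r\leftarrow p;\\ &\mathrm{FIND}(p\mapsto2Np,r,J);\quad r\leftarrow r-2Np,\ \ d\leftarrow\theta(r-2Np-N);\\ &v\leftarrow v+d(r-N-v),\ \ B\leftarrow B+(1-d)\,v\,2^{Jr}\,\}.\end{aligned}$$

4. *Regroup.* Repeat $JN$ times

$$\begin{aligned}\{\,&d\leftarrow\theta(B-2^{JN-1});\\ &B\leftarrow2B-2^{JN}d,\ \ (E_1,\dots,E_n)\leftarrow\Big(E_2,\dots,E_n,\ 2E_1+\sum_\rho2^{Nj(R-1-\rho)}d_\rho\Big)\,\}.\end{aligned}$$

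5. *Wait.* Repeat an empty instruction $k-1-N(23J+18)$ times.

6. *Emit.* Repeat $k$ times, for all $\nu=1,\dots,n$ at once,

$$\{\,o_\nu\leftarrow\theta(E_\nu-2^{k-1}),\quad E_\nu\leftarrow2E_\nu-2^k\,\theta(E_\nu-2^{k-1})\,\}.$$

7. *Reset.* In one instruction, give all registers their initial values and return to stage 1.

Every assignment has the form allowed in section 4. There are $O(n)$ registers, and the number of instructions is an absolute constant.

In stage 1, lane $\rho$ has $e=1$ exactly when $\rho Nj\le c<(\rho+1)Nj$. It ends with $A=\sum_{i<N}a_i2^{Ji}$, where $a_{N-1},\dots,a_0$ are its segments in order of arrival. Stage 2 removes these from $A$ one at a time and leaves

$$P=\sum_{a=0}^{N-1}2^{\,2Na+N+\varphi(a)}+\sum_{i=0}^{N-1}2^{\,2Na_i+i}. \tag{5}$$

Call the exponents in the first sum *entries* and those in the second *queries*. These $2N$ integers are distinct and smaller than $2N^2=2^{2J+1}$. They are thus exactly the positions of the ones in the binary expansion of $P$.

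Stage 3 removes them in decreasing order and puts the remainder of each modulo $2N$ into $r$. For the entry of $a$ we have $r=N+\varphi(a)$, so $d=1$ and $v$ becomes $\varphi(a)$. For the query with index $i$ we have $r=i$, so $d=0$ and $v2^{Ji}$ is added to $B$. The interval $[2Na,2N(a+1))$ contains the entry of $a$ and, below it, precisely the queries with $a_i=a$. Hence $v=\varphi(a_i)$ when query $i$ is removed, and stage 3 ends with

$$B=\sum_{i<N}\varphi(a_i)2^{Ji}.$$

Stage 4 reads the bits of $B$ from the top. After every $n$ passes, the registers $E_\nu$ are back in their places, and $E_\nu$ has been doubled and has received the $\nu$-th bit of one symbol from every lane. In the end, the $k$ binary digits of $E_\nu$ are the values that wire $\nu$ must carry for the whole batch, in the right order. Stage 6 emits them.

Stages 2, 3 and 4 take

$$N(3J+2)+2N(9J+8)+2JN=N(23J+18)\le41JN\le k-2$$

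steps, so stage 5 is well defined. Stages 2 to 5 take $k-1$ steps, and a full cycle takes $3k$. If a cycle begins at time $t$, then $(o_1,\dots,o_n)$ carries the image of its batch at times $t+2k,\dots,t+3k-1$, and is zero during the rest of the cycle.

The system consists of three copies of this program, preceded by waiting loops of $t_0$, $t_0+k$ and $t_0+2k$ steps that are executed only once (a loop of length zero is omitted). Its output is the sum of their three vectors $o$. The copies take the batches in turn, which gives the stated behaviour. All arguments of $\theta$ are integers, and stage 7 gives (S1) and (S3). □

The additions in (5) sort the queries and merge them with the table at no further cost. Reading an item back costs a number of steps proportional to its length $J$. The table is read once per $N$ queries in each lane, so its size drops out of the cost per symbol.

### 6.2 Carrying the state between segments

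**Lemma 3:** *Let $\mathcal M$ have $m$ states and $X=Y=\{0,1\}^n$. There is a self-correcting system of size $O(n)$ whose output at time $t+D_0$ is $y_t$, for every input stream and all $t\ge0$. The constant in $O(n)$ is absolute, and $D_0=2^{O(nm^2)}$ depends only on $n$ and $m$.*

*Proof:* Put $j=m^2$. We connect three parts in series, using $n$ data wires and one extra wire, which is zero at the input. Let $k$ be the number given by Lemma 2 for $n+1$ wires. It is a multiple of $j$.

The first part is the system of Lemma 2 with $t_0=0$, for the following map. The segment $w$ on the data wires is left unchanged. For $0\le p,r<m$, position $mp+r$ of the extra wire is set to 1 if $r<\delta(p,w)$, and to 0 otherwise. Thus the $p$-th group of $m$ positions contains exactly $\delta(p,w)$ ones, and the last position of the segment carries 0.

The second part is a program with two instructions. It has registers $c,q,s$ and $n+1$ output registers, all initially 0. Let $\chi$ be the bit it receives on the extra wire. It starts with instruction I.

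- I: $\ s\leftarrow s+\theta\big(c-mq-j(1-\chi)\big)-\theta\big(c-mq-m-j(1-\chi)\big)$, $\ c\leftarrow c+1$. Go to II if the old value of $c$ is at least $j-2$, and otherwise to I.
- II: $\ q\leftarrow s$, $\ s\leftarrow0$, $\ c\leftarrow0$. Go to I.

Both instructions also copy the data wires to the output registers and put $\theta(c-mq)$ on the extra output wire.

The register $c$ is the time modulo $j$. Instruction I adds $\chi$ to $s$ when $mq\le c<mq+m$, and adds nothing otherwise. During the first $2k$ steps the program receives zeros, so $q$ remains $0=q_0$. After that, each segment $w$ replaces $q$ by $\delta(q,w)$. While a segment passes through, $q$ is therefore the state of $\mathcal M$ at the beginning of that segment. The segment leaves one step later, accompanied by exactly $mq$ zeros on the extra wire.

The third part is the system of Lemma 2 with $t_0=2k+1$. Its map sends a segment $w$ accompanied by $mq$ zeros to a segment with $\lambda^+(q,w)$ on the data wires, and is otherwise arbitrary. These data wires are the output, and $D_0=4k+1$.

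The size is $O(n)$, and (S1) and (S2) hold in all three parts. For (S3), perturb all registers slightly. The first part is exact once each of its programs has been reset. In the second part, $c$ and $s$ are exact after one execution of II. Only values of $\theta$ are added to $s$, so $q$ is exact after the next execution of II. Once the first part is exact too, the output registers of the second part become exact. The third part then has exact inputs, and is exact after its next resets. All this takes a bounded time. □

## 7 RNN with a Fixed Number of State Neurons

**Theorem 1:** *There is an absolute constant $C$ such that every FSM with $X=Y=\{0,1\}^n$ is stably mimicked by a first-order network with at most $Cn$ neurons in all. The delay depends only on $n$ and the number $m$ of states, and is $2^{O(nm^2)}$.*

*Proof:* Apply Lemma 1 to the system of Lemma 3. Let $\ell_1(z),\dots,\ell_n(z)$ be the affine functions giving its output bits. Take $\gamma$ so small that $\ell_\nu(\pi(S^{(t)}))$ is always within $\frac14$ of $\ell_\nu(z_t)$. Add $n$ output neurons with next activations $g\big(\mu(\ell_\nu(\pi(S))-\frac12)\big)$. For large $\mu$ and $\varepsilon<\Delta/2$, the network mimics the machine with delay $D_0+1$. □

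The order $n$ is optimal, since the output neurons alone number $n$.

**Theorem 2:** *There is an absolute constant $C$ such that every FSM $\mathcal M$ with input alphabet $X$ is stably mimicked with delay 0 by a network (1), (2) with at most $C\log|X|$ state neurons.*

*Proof:* Code $X$ in $\{0,1\}^n$, where $n=\lceil\log|X|\rceil$. Take the machine $\mathcal M'$ of Observation 1, define it arbitrarily on unused codes, and pad its output with zeros. Consider the system of Lemma 3 for this machine.

Suppose that $u,u'\in X^*$ lead to the same configuration. Under any common continuation, the two runs have the same outputs from then on. With a lag of $D_0$ steps, these outputs are the responses of $\mathcal M'$ to the continuation. So $u$ and $u'$ lead to equivalent states of $\mathcal M'$, and hence to the same state of $\mathcal M$. Every configuration $z$ reachable by a word over $X$ thus determines the current state $q(z)$ of $\mathcal M$.

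There are finitely many pairs $(z,x)$ of such a configuration and a symbol of $X$, say $K$. Choose an affine function $\omega(z,x)$ that is injective on them, scaled so that its values $\omega_1<\dots<\omega_K$ differ by at least 4. Take the $O(n)$ state neurons from Lemma 1, with $\gamma$ so small that $|\omega(\pi(S^{(t)}),x)-\omega(z_t,x)|\le1$. Let the $i$-th hidden nonrecurrent neuron compute

$$g\big(\mu\,(\omega(\pi(S),x)-\omega_i+2)\big).$$

If $(z_t,x_t)$ is the $h$-th pair, the argument of $g$ is at least $\mu$ for $i\le h$ and at most $-\mu$ for $i>h$. As $\mu\to\infty$, the hidden layer therefore tends, uniformly over all $\varepsilon$-orbits and times, to the vector of $h$ ones followed by zeros.

These $K$ vectors are linearly independent. We can therefore choose $V$ so that the vector belonging to $(z,x)$ produces an output within $\Delta/2$ of the code of $\lambda(q(z),x)$. It remains to take $\mu$ large. □

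**Corollary 1:** *One fixed number of state neurons suffices for the stable recognition of all regular languages over a binary alphabet, at one symbol per step and with no delay.*

By the last claim of Lemma 1, these networks represent loops and cycles by attractive periodic orbits. The period is dictated by the counters of the program, which never stop, and is unrelated to the length of the loop or cycle.

Some such departure from the representation observed in [19] is necessary. Khovanskii [7] proved that $L$ polynomial equations of degree at most two in $L$ unknowns and $L$ exponentials of affine functions have at most $2^{O(L^2)}$ nondegenerate real solutions. The fixed point equations $S_i(1+e^{-(W_xS+\mathbf b_x)_i})=1$ have this form. If $x$-loops in $m$ inequivalent states are each represented by a nondegenerate fixed point, then $L=\Omega(\sqrt{\log m})$. Counting attractive points thus gives a growing lower bound for that way of representing loops. By Theorem 2, it gives no such bound for the machine itself.

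## 8 Noise and Delay

The next theorem places no restriction on the weights, the delay or the output layers. Its proof uses counting, in the spirit of [2].

**Theorem 3:** *There is $c>0$ such that for every sufficiently large $m$, some FSM with $m$ states, three input symbols and two output symbols has the following property. If a network with $L$ state neurons mimics it $\varepsilon$-stably, with $0<\varepsilon\le\frac12$ and any delay, then*

$$L^3\log(1/\varepsilon)\ge c\,m\log m .$$

*Proof:* For a permutation $\alpha$ of $Q$, let $\mathcal M_\alpha$ have three inputs: $\mathsf a$ adds 1 modulo $m$, $\mathsf b$ exchanges 0 and 1, and $\mathsf c$ applies $\alpha$. The output is 1 exactly when the current state is 0. All $m!$ machines are reduced.

Put $h=\lceil1/\varepsilon\rceil$. Rounding every activation down to a multiple of $1/h$, initially and after each step, produces an $\varepsilon$-orbit. This turns the network into a *grid automaton* with $h^L$ states. For one neuron and one input symbol, the rounded activations are determined by the position of $L+1$ parameters relative to at most $h^{L+1}$ fixed hyperplanes. Any $H$ hyperplanes in $\mathbb R^d$ give at most $(2H+1)^d$ sign patterns. There are consequently $h^{O(L^3)}$ grid automata, including the choice of initial state.

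Say that a grid automaton *covers* $\mathcal M_\alpha$ if words leading to the same grid state always lead to the same state of $\mathcal M_\alpha$. This is the case when the network mimics $\mathcal M_\alpha$, because the grid state determines all later responses and $\mathcal M_\alpha$ is reduced.

Suppose that one grid automaton covers $r$ of the machines. Let $\Omega$ be the set of $r$-tuples of states they reach on a common input word. Then $|\Omega|\le h^L$. Any two distinct machines reach all $m^2$ pairs of states. Indeed, $\mathsf a$ gives the diagonal, $\mathsf c$ moves some diagonal pair off it, and $\mathsf a,\mathsf b$ generate the symmetric group, which is transitive on pairs of distinct states.

Since $\Omega$ is an orbit of a permutation group, its uniform distribution projects to the uniform distribution on these pairs. The $r$ functions

$$\mathbf 1[\text{the $i$-th state is }0]-1/m$$

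are therefore nonzero and pairwise orthogonal in $\mathbb R^\Omega$. Hence $r\le h^L$.

For given $L$ and $h$, at most $2^{C_1L^3\log h}$ of the machines can thus be mimicked, with $C_1$ absolute. There are at most $\xi2^\xi$ pairs $(L,h)$ with $L^3\log h\le\xi$. If $\xi$ is a sufficiently small constant multiple of $m\log m$, then $\xi2^{(C_1+1)\xi}<m!$, and some machine is missed by all these pairs. Finally, $\log h\le2\log(1/\varepsilon)$. □

For fixed $L$, the noise level must therefore be $2^{-\Omega(m\log m)}$ in the worst case.

The need for a growing delay in Theorem 1 follows from a result of Koiran and Sontag [11]: a sigmoid recurrent architecture with $w$ parameters has Vapnik–Chervonenkis dimension $O(w^4t^2)$ on inputs of length $t$. Every subset of $\{0,1\}^h$ is the set of words of length $h$ on which some FSM with $m=2^h$ states ends with output 1. If first-order networks with $L$ neurons mimic all these machines with a common delay $D$, then

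$$m=O\big(L^8(D+\log m)^2\big).$$

For fixed $L$ this gives $D=\Omega(\sqrt m)$.

## 9 Discussion

Over a fixed alphabet, the number of state neurons needed to mimic a FSM stably and in real time is bounded. The complexity of the machine can be moved into the precision of the network, together with either a delay or a feedforward output layer. A lower bound on the number of state neurons that grows with the number of loops, cycles or states must therefore make a further assumption. Examples are a prescribed noise level, as in Theorem 3, or the representation of loops by fixed points.

These are statements about what networks can represent. We have not optimized the constants, and we do not claim that training finds such networks. The experiments of [19] remain evidence about the solutions that gradient descent prefers.

Three questions are left open. The first is the least number of state neurons that suffices for all binary machines. The second is whether the factor $\log|X|$ in Theorem 2 is needed. It arises because our program extracts every input bit again from an analog register, at a bounded rate per neuron. The third is whether a network of fixed size can achieve a delay polynomial in $m$. For binary machines, the present bounds are $\Omega(\sqrt m)$ and $2^{O(m^2)}$.
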